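\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{High-Precision Sparsity Regularized Estimation\\ at the Cost of One Matrix--Vector Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of solving an $\ell_1$-regularized estimation problem to high precision when nothing is known about the conditioning of the $m\times n$ design matrix. For piecewise linear losses, such as the quantile and hinge losses, we obtain an $\epsilon$-accurate sparse solution from one matrix--vector product and $(m+n)m^{8/9}\,\mathrm{polylog}(mn/\epsilon)$ further operations. We only assume bounds on the entries, the $\ell_1$-norm of the solution and the concentration of the noise, and the cost is polynomial in these bounds. For a dense matrix with $n\geq m$, this is asymptotically the cost of reading the input. For a sparse square matrix, it is subquadratic. For smooth Lipschitz losses, such as the logistic loss, a dual algorithm attains the same cost with no noise assumption, provided that the regularization constants are randomly perturbed by a vanishing fraction of their usual size.
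\end{abstract}

\noindent\textbf{Keywords:} Sparse Estimation, Proximal Minimization, Linear Programming, Working Sets, Smoothed Analysis

\section{Introduction}

A sparse estimator is defined as the minimizer of a convex function. Anyone who interprets the selected features needs this minimizer to high precision, since a point with a similar risk may select quite different features. \citet{TSS11} made this argument, and asked for solvers that handle many loss functions, dense design matrices of unknown conditioning, and more unknowns than samples. They proved that the dual augmented Lagrangian (DAL) algorithm needs only $O(\log(1/\epsilon))$ outer iterations.

Three obstacles separate that result from a bound on the running time. The first is the inner problem, which couples all $m$ samples. The second is the design matrix, which still enters through a growth constant and through the conditioning of the inner problem. The third is the loss, which must be smooth. This excludes the $\ell_1$-regularized support vector machine \citep{BM98} and $\ell_1$-regularized quantile regression \citep{BC11}. Both are linear programs, and for $n\approx m$ the known high-precision solvers for general linear programs cost at least a matrix multiplication.

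In this paper, we show that one matrix--vector product is enough, up to lower order terms. The precision enters only those terms, polylogarithmically, and the conditioning does not enter at all. We need some randomness to break ties. For piecewise linear losses the noise in the data supplies it, and we solve the usual problem. For smooth losses the data can be adversarial, and we randomize the regularization constants.

Our starting point is a comparison made by \citet[Section~3.3]{TSS11}. Iterative shrinkage/thresholding (IST) replaces the loss by a linear lower bound with fixed slopes, whereas DAL leaves all $m$ slopes free. For a piecewise linear loss, a fixed slope is locally \emph{exact} unless the sample is close to its kink. We therefore leave free only the slopes of such samples. Three facts make this efficient. Noise prevents any feasible parameter from bringing more than about $m^{2/3}$ samples within $m^{-1/3}$ of their kinks. An accelerated proximal iteration needs only about $m^{2/9}$ such local bounds. Finally, a term that is normally discarded in the analysis of proximal methods controls how often the fixed slopes change, so their contribution never has to be recomputed.

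Section~\ref{sec:problem} states the problem and the results, Section~\ref{sec:prox} derives the algorithms, and Section~\ref{sec:instances} gives instances. The analysis is in Section~\ref{sec:analysis}. We compare with earlier work in Section~\ref{sec:previous} and conclude in Section~\ref{sec:conclusion}. The longer proofs are in the appendix.

\section{Sparse estimation problem and main results}
\label{sec:problem}

\subsection{Objective}

Let $A\in\RR^{m\times n}$ have rows $a_i^\top$, with $m\geq 8$, and let $\lambda_j\geq0$. We consider
\begin{align}
\label{eq:problem}
\mathop{\rm minimize}_{\|w\|_1\leq R}\quad f(w):=f_\ell(Aw)+\sum_{j=1}^n\lambda_j|w_j|,
\qquad f_\ell(z)=\sum_{i=1}^m\ell_i(z_i),
\end{align}
and write $f^*$ for the minimum. This includes the constrained form ($\lambda_j=0$). It also includes the penalized form, if $R$ bounds the norm of a solution. The only restriction on a fixed design matrix is the following.
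\begin{description}
\item[(B1)] $|A_{ij}|\leq\Lambda$ for all $i,j$.
\end{description}
A \emph{piecewise linear} loss has a kink at $b_i$ and slopes $\beta_i-1$ and $\beta_i$, where $\beta_i\in[0,1]$:
\begin{align*}
\ell_i(z)=\max\{(\beta_i-1)(z-b_i),\ \beta_i(z-b_i)\}.
\end{align*}
For these losses we use a noise level $\sigma>0$, put $\varrho=\max\{1,\Lambda R/\sigma\}$, and assume:
\begin{description}
\item[(B2)] The pairs $(a_i,b_i)$ are independent, and $\Pr(|a_i^\top w-b_i|\leq h)\leq h/\sigma$ for every fixed $w$ with $\|w\|_1\leq R$ and every $h\geq\Lambda R(m\varrho)^{-1/3}$.
\end{description}
The rows may be deterministic. If they are random, the probability that (B1) fails is added to the failure probabilities below.

A \emph{smooth} loss is convex on $\RR$, with $|\ell_i'|\leq1$ and with $\ell_i'$ Lipschitz continuous with modulus $1/\gamma$. For these losses we put $\varrho=\max\{1,\Lambda R/\gamma\}$.

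We count operations on real numbers, including evaluations of $\ell_i$, $\ell_i'$, $\exp$ and $\ln$, and we assume random access to the rows and columns of $A$. Throughout, $\epsilon,p\in(0,1)$. The notation $\tO$ hides factors polynomial in the logarithms of $m$, $n$, $\varrho$, $1/\epsilon$, $1/p$ and the parameters $\kappa$ and $1/\delta$ introduced below.

\subsection{Main results}

\begin{theorem}[Piecewise linear losses]
\label{thm:main}
Assume (B1) and (B2). There is an algorithm that, with probability at least $1-5p$, returns a feasible $w$ with $f(w)\leq f^*+\epsilon\Lambda R$, using one product $A^\top\alpha$ and
\begin{align*}
\tO\bigl((n+m\varrho)(m\varrho)^{8/9}\bigr)
\end{align*}
further operations. Moreover, $w$ has $\tO((m\varrho)^{2/3})$ non-zero elements. There are constants $\tilde\lambda_j\in[\lambda_j,\lambda_j+\epsilon\Lambda]$ for which every exact minimizer $\tilde w$ satisfies $\|w-\tilde w\|_1\leq\epsilon R$ and $\supp w\subseteq\supp\tilde w$.
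\end{theorem}

\begin{theorem}[Smooth losses]
\label{thm:smooth}
Fix any smooth losses and any $A$ that satisfies (B1). Choose $\kappa\geq1$, and put $\nu=\Lambda\sqrt m/\kappa$ and $k=m^{5/9}\varrho\kappa^2$. Let $0\leq\lambda\leq m\Lambda-\nu\ln(n/p)$, and draw
\begin{align*}
\lambda_j=\lambda+\nu\bigl(\ln(n/p)-\xi_j\bigr)
\end{align*}
with independent standard exponential variables $\xi_j$. With probability at least $1-6p$, all $\lambda_j$ lie in $[\lambda,\lambda+\nu\ln(n/p)]$, and Algorithm~2 finds $\tO(k)$ features that contain the support of every minimizer of \eqref{eq:problem}. It also finds a feasible $w$ supported on them with $f(w)\leq f^*+\epsilon\Lambda R$. It uses one product $A^\top\alpha$ and
\begin{align*}
\tO\bigl(nm^{8/9}+(m+n)k^{3/2}+k^3\bigr)
\end{align*}
further operations.
\end{theorem}

Suppose that $n\geq m$ and $\ln(n/(\epsilon p))=m^{o(1)}$, and fix any $c_0>0$. The further operations are $o(mn)$ in Theorem~\ref{thm:main} if $\varrho\leq m^{1/17-c_0}$, and in Theorem~\ref{thm:smooth} if $\varrho\kappa^2\leq m^{1/9-c_0}$.

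The product in Theorem~\ref{thm:main} cannot be avoided when $A$ is stored densely. Take $\Lambda=R=\sigma=1$, $b_i=3$ and $\beta_i=\lambda_j=0$, and let $A$ have a single entry $1$ at a uniformly random position. Any solution with $\epsilon<1/2$ reveals the column of this entry. An algorithm that reads $Q$ entries finds this column with probability at most $Q/(mn)+1/n$. Thus success probability $1-o(1)$ requires $Q=(1-o(1))mn$.

\section{Proximal minimization view}
\label{sec:prox}

Dividing $A$ by $\Lambda$, $w$ by $R$ and $f$ by $\Lambda R$, we assume from now on that $\Lambda=R=1$. Then $1/\sigma\leq\varrho$, or $1/\gamma\leq\varrho$ in the smooth case. A feature with $\lambda_j>m$ is zero in every minimizer, and we delete it.

Let $N=2n+1$, let $\Delta$ be the probability simplex in $\RR^N$, and put $B=[A,-A,0]$ and $c=(\lambda_1,\dots,\lambda_n,\lambda_1,\dots,\lambda_n,0)$. We minimize
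\begin{align}
\label{eq:F}
F(x)=f_\ell(Bx)+\ip cx\qquad(x\in\Delta).
\end{align}
The minimum $F^*$ equals $f^*$, and $w_j=x_j-x_{n+j}$ satisfies $f(w)\leq F(x)$. Since $\|c\|_\infty\leq m$, the function $F$ is $2m$-Lipschitz in the $\ell_1$-norm.

Both algorithms start from a \emph{pilot} whose objective value is within
\begin{align*}
\epsilon_0=9m^{5/9}\sqrt{\ln(N/p)}
\end{align*}
of $F^*$. Stochastic mirror descent finds one in $O(nm^{8/9})$ operations (Lemma~\ref{lem:pilot}).

\subsection{A lower bound between IST and DAL}
\label{sec:bound}

A piecewise linear loss can be written as $f_\ell(z)=\max_\alpha\ip\alpha{z-b}$, where $\alpha_i\in[\beta_i-1,\beta_i]$. Fix $0<\delta\leq m^{-1/3}$. We build a lower bound at $x\in\Delta$ as follows.
\begin{enumerate}
\item Sample $\tO(\delta^{-2})$ columns to obtain $\tilde z$ with $\|\tilde z-Bx\|_\infty\leq\delta$ (Lemma~\ref{lem:sampling}).
\item Put $I=\{i:|\tilde z_i-b_i|\leq2\delta\}$. For every $i$, put $\alpha_i=\beta_i-1$ if $\tilde z_i<b_i$, and $\alpha_i=\beta_i$ otherwise.
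\item The first time, compute $B^\top\alpha$ by one product with $A^\top$. Afterwards, update it using only the rows whose $\alpha_i$ has changed.
\end{enumerate}
The bound is
\begin{align*}
F_x(u)=\sum_{i\in I}\ell_i((Bu)_i)+\sum_{i\notin I}\alpha_i\bigl((Bu)_i-b_i\bigr)+\ip cu .
\end{align*}
For $i\notin I$, the value $(Bx)_i$ is more than $\delta$ away from $b_i$, on the same side as $\tilde z_i$. Hence
\begin{align}
\label{eq:exact}
F_x\leq F,\qquad\text{and}\qquad F_x(u)=F(u)\quad\text{if }\|u-x\|_1\leq\delta.
\end{align}

\subsection{Primal algorithm for piecewise linear losses}

As the proximity term we use
\begin{align*}
V(u,v)=2\sum_{j=1}^N\Bigl(u_j+\frac1N\Bigr)\ln\frac{u_j+1/N}{v_j+1/N}\qquad(u,v\in\Delta),
\end{align*}
which is the Bregman divergence of $2\sum_j(u_j+1/N)\ln(u_j+1/N)$. Put $\Omega=4\ln(N+1)$, so that $0\leq V\leq\Omega$. With respect to the $\ell_1$-norm, $V(\cdot,v)$ is $1$-strongly convex by the Cauchy--Schwarz inequality. Differentiation shows that $V(\cdot,v)$ is $\Omega$-Lipschitz and that $V(u,\cdot)$ is $2(N+1)$-Lipschitz.

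Put $\theta=\delta^{2/3}$ and $r=\delta/\theta$. As in DAL, the proximity parameter grows exponentially:
\begin{align*}
\eta_0=\Omega/\epsilon_0,\qquad\eta_{t+1}=\eta_t/(1-\theta).
\end{align*}
Let $T$ be the first index with $\eta_T\geq3\Omega/\epsilon$. Then $T=\tO(\delta^{-2/3})$, and $\eta_T\leq9\Omega/\epsilon$ because $\theta<2/3$. Given $x^t,v^t\in\Delta$, the inner objective is
\begin{align*}
\Psi_t(v)=\eta_{t+1}F(X_t(v))+V(v,v^t),\qquad\text{where } X_t(v)=(1-\theta)x^t+\theta v .
\end{align*}
This is the contracting proximal step of \citet{DN20}. We write $\Delta_D=\{u\in\Delta:\|u-v^t\|_1\leq D\}$ and set
\begin{align*}
\Gamma=2m\eta_T+\Omega,\qquad
\zeta=\min\Bigl\{\frac r4,\frac1{T(\Gamma+2N)}\Bigr\},\qquad
\tau=\frac{\zeta^2}2,\qquad
J=\Bigl\lceil\ln\frac{4\Gamma}\tau\Bigr\rceil .
\end{align*}
Note that $\Psi_t$ is $\Gamma$-Lipschitz.

\paragraph{Algorithm 1.} Let $x^0=v^0$ be the pilot. For $t=0,\dots,T-1$, do the following, and then output $x^T$.
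\begin{enumerate}
\item Set $v=v^t$ and $D=r$.
\item Repeat $2JD/r$ times: build the bound $F_x$ at $x=X_t(v)$; find $u\in\Delta_D$ that minimizes
\begin{align}
\label{eq:small}
\eta_{t+1}F_x(X_t(u))+V(u,v^t)
\end{align}
over $\Delta_D$ to within $\tau/2$; and set $v\leftarrow v+\frac r{2D}(u-v)$.
\item If $\|v-v^t\|_1\geq D-\zeta$, double $D$ and return to Step~2.
\item Set $v^{t+1}=v$ and $x^{t+1}=X_t(v)$.
\end{enumerate}

\subsection{Dual algorithm for smooth losses}

For a smooth loss, the kinks are in the dual objective
\begin{align}
\label{eq:dual}
H(\alpha)=-f_\ell^*(\alpha)+\min_js_j(\alpha),\qquad s(\alpha)=B^\top\alpha+c,
\end{align}
where $f_\ell^*$ is the convex conjugate. We therefore exchange the roles of rows and columns. Put
\begin{align*}
U=6\sqrt{m\varrho\epsilon_0},\qquad G=\frac{\nu^2}{4m\varrho},\qquad
q_0=\Bigl\lceil\frac{m\varrho}{\epsilon_0}\Bigr\rceil,\qquad
T'=\Bigl\lceil\frac U\nu\ln\frac{4m}G\Bigr\rceil .
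\end{align*}

\paragraph{Algorithm 2.} Regard the pilot as a distribution on the vertices of $\Delta$. Draw $\lceil\log_2(1/p)\rceil$ averages of $q_0$ vertices each, and let $x^0$ be the one with the smallest $F$. Put $\alpha^0=\nabla f_\ell(Bx^0)$ and compute $B^\top\alpha^0$. For $t=0,\dots,T'$, do the following, and then output $W_{T'}$ and $x^{T'+1}$.
\begin{enumerate}
\item Estimate $B^\top(\alpha^t-\alpha^0)$ from $\tO((U/\nu)^2)$ sampled rows, to obtain $\tilde s$ with $\|\tilde s-s(\alpha^t)\|_\infty\leq\nu$.
\item Put $W_t=\supp x^0\cup\{j:\tilde s_j\leq\min_l\tilde s_l+4\nu\}$.
\item Let $x^{t+1}$ minimize $F$ over the points of $\Delta$ supported on $W_t$, to within $\min\{\epsilon,G^2/(8m\varrho)\}$.
\item Set $\alpha^{t+1}=\alpha^t+(\nu/U)\bigl(\nabla f_\ell(Bx^{t+1})-\alpha^t\bigr)$.
\end{enumerate}

\section{Exemplary instances}
\label{sec:instances}

In the first three instances we use the original scaling.

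\subsection{Quantile regression}

Take $b_i=y_i$, and let $1-\beta_i$ be the quantile level. Let $A$ be fixed, and let the responses be independent with densities at most $M$. Then (B2) holds with $\sigma=1/(2M)$. We need no linear model, no moment condition and no lower bound on the densities. With $\sigma=1/(3M)$, the responses may also be rounded to a grid of spacing $\Lambda R(m\varrho)^{-1/3}$.

\subsection{Support vector machine}

For labels $y_i\in\{-1,1\}$, the hinge loss has $b_i=y_i$ and $\beta_i=(1-y_i)/2$. Suppose that the rows are independent and that every $a_i^\top w$ is symmetric and unimodal about zero. Its density at any $t$ with $|t|\geq1/2$ is then at most $1/(2|t|)\leq1$. Hence (B2) holds with $\sigma=1/2$ both for $b\equiv1$ and for $b\equiv-1$.

The proof uses (B2) only to count the samples near their kinks (Lemma~\ref{lem:crowding}). Adding the two counts shows that Theorem~\ref{thm:main} holds for \emph{arbitrary labels}, even if they are chosen after seeing $A$. This covers centered Gaussian rows with any covariance matrix. If the variances are at most one, we can take $\Lambda=\sqrt{2\ln(2mn/p)}$.

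\subsection{Logistic regression}

The logistic loss is smooth with $\gamma=4$, so Theorem~\ref{thm:smooth} applies to all labels and all bounded designs. For bounded $\varrho$ and $\kappa=m^{1/54}$, the further cost is $\tO((m+n)m^{8/9})$. Relative to the usual choice $\lambda\asymp\Lambda\sqrt{m\ln n}$, the perturbation of each constant is $\tO(m^{-1/54})$.

\subsection{Linear programs}

When the rows are constraints, even the single product is unnecessary.

\begin{corollary}
\label{cor:lp}
Assume (B1) and (B2) with $\Lambda=R=1$, and let $\|g\|_\infty\leq1$. There is an algorithm that uses $\tO((n+m\varrho)(m\varrho)^{8/9})$ operations in total and does the following with probability at least $1-4p$. If the program $\min\{g^\top w:Aw\geq b,\ \|w\|_1\leq1\}$ is feasible, it finds $w$ with $\|w\|_1\leq1$ whose total constraint violation and excess cost are both at most $\epsilon$.
\end{corollary}
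\begin{proof}
See Appendix~\ref{app:lp}.
\end{proof}

\section{Analysis}
\label{sec:analysis}

We first analyze Algorithm~1 for fixed data. Let
\begin{align*}
K(h)=\max_{\|w\|_1\leq1}\#\{i:|a_i^\top w-b_i|\leq h\},
\end{align*}
and let $k$ be any number that satisfies
\begin{description}
\item[(B3)] $k\geq\max\{K(3\delta),\delta^{-2}\}$.
\end{description}
In particular, $|I|\leq k$ for every bound that we build. In Lemmas~\ref{lem:inner}--\ref{lem:changes} we assume that the pilot, the sampling and the minimizations of \eqref{eq:small} meet their stated accuracies. Section~\ref{sec:validity} bounds $k$ under (B2), and Section~\ref{sec:smooth} treats smooth losses.

\subsection{Approximate inner minimization}

Let $\bar v^t$ be the exact minimizer of $\Psi_t$ over $\Delta$. Put $\bar x^t=X_t(\bar v^t)$ and $d_t=\|\bar v^t-v^t\|_1$.

\begin{lemma}
\label{lem:inner}
Iteration $t$ builds at most $4J(1+2d_t/r)$ bounds and ends with $\|v^{t+1}-\bar v^t\|_1\leq\zeta$.
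\end{lemma}
\begin{proof}
Let $v_D$ minimize $\Psi_t$ over $\Delta_D$. An update moves $v$ by at most $r$, so it moves $X_t(v)$ by at most $\delta$. By \eqref{eq:exact}, the convex function \eqref{eq:small} lies below $\Psi_t$ and equals it at both the old point $v$ and the new point $v^+$. Therefore
\begin{align*}
\Psi_t(v^+)\leq\Bigl(1-\frac r{2D}\Bigr)\Psi_t(v)+\frac r{2D}\Bigl(\Psi_t(v_D)+\frac\tau2\Bigr).
\end{align*}
After Step~2 we thus have $\Psi_t(v)-\Psi_t(v_D)\leq2\Gamma e^{-J}+\tau/2\leq\tau$. Strong convexity gives $\|v-v_D\|_1\leq\zeta$.

If Step~3 does not double $D$, then $\|v_D-v^t\|_1<D$, and so $v_D=\bar v^t$ by convexity. If $D>d_t+2\zeta$, then $v_D=\bar v^t$ and Step~3 does not double $D$. Hence the final $D$ is at most $\max\{r,2d_t+4\zeta\}\leq r+2d_t$. Summing $2JD/r$ over the values of $D$ gives the count.
\end{proof}

\subsection{Convergence of the outer iteration}

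Since $\bar v^t$ is optimal, there is $g^t\in\partial F(\bar x^t)$ such that
\begin{align}
\label{eq:three}
\eta_{t+1}\theta\ip{g^t}{\bar v^t-u}\leq V(u,v^t)-V(u,\bar v^t)-V(\bar v^t,v^t)\qquad(\forall u\in\Delta).
\end{align}
We keep track of the linearization error $E_t=F(x^t)-F(\bar x^t)-\ip{g^t}{x^t-\bar x^t}\geq0$.

\begin{lemma}
\label{lem:outer}
We have $F(x^T)-F^*\leq\epsilon$, $\sum_{t<T}d_t^2\leq6\Omega$ and $\sum_{t<T}E_t\leq3\epsilon_0$.
\end{lemma}
\begin{proof}
Let $x^*$ minimize $F$, and put $P_t=\eta_t(F(x^t)-F^*)+V(x^*,v^t)$. Then $P_0\leq2\Omega$. We have
\begin{align*}
\theta(\bar v^t-x^*)&=(1-\theta)(\bar x^t-x^t)+\theta(\bar x^t-x^*),\\
\ip{g^t}{\bar x^t-x^t}&=F(\bar x^t)-F(x^t)+E_t,\qquad
\ip{g^t}{\bar x^t-x^*}\geq F(\bar x^t)-F^*.
\end{align*}
Substituting these into \eqref{eq:three} with $u=x^*$ and using $\eta_{t+1}(1-\theta)=\eta_t$, we obtain
\begin{align*}
\eta_{t+1}(F(\bar x^t)-F^*)+V(x^*,\bar v^t)+\eta_tE_t+\tfrac12d_t^2\leq P_t .
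\end{align*}
By Lemma~\ref{lem:inner}, the sum of the first two terms differs from $P_{t+1}$ by at most $(2m\eta_T+2N+2)\zeta\leq1/T$. Summing over $t$ gives
\begin{align*}
P_T+\sum_{t<T}\bigl(\eta_tE_t+\tfrac12d_t^2\bigr)\leq2\Omega+1\leq3\Omega .
\end{align*}
The claims follow from $\eta_T\geq3\Omega/\epsilon$ and $\eta_t\geq\Omega/\epsilon_0$.
\end{proof}

By the two lemmas and the Cauchy--Schwarz inequality, the total number $Q$ of bounds satisfies
\begin{align}
\label{eq:Q}
Q\leq4J\sum_{t<T}\Bigl(1+\frac{2d_t}r\Bigr)\leq4J\Bigl(T+\frac{2\sqrt{6\Omega T}}r\Bigr)=\tO(\delta^{-2/3}).
\end{align}

\subsection{Cost of the lower bounds}

Between outer iterations, the point at which we build the bound can jump by a distance of order $\theta\gg\delta$. The length of these jumps alone does not rule out order $m$ changes of slope in total. The errors $E_t$ give a better bound.

\begin{lemma}
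\label{lem:changes}
The slopes $\alpha_i$ change at most $2kQ+\sum_{t<T}(3k+kd_t/r+E_t/\delta)$ times in total.
\end{lemma}
\begin{proof}
For $x,x'\in\Delta$, write $z=Bx$ and $z'=Bx'$. Let $C(x,x')$ count the indices $i$ for which $b_i$ is within $\delta$ of the interval between $z_i$ and $z_i'$. If consecutive bounds are built at $x$ and $x'$, then at most $C(x,x')$ slopes change. The function $C$ is symmetric and satisfies the triangle inequality.

We can place at most $1+\|x-x'\|_1/\delta$ points on the segment from $x$ to $x'$ so that every point of the segment is within $\delta$ of one of them. Each counted sample is within $2\delta$ of its kink at one of these points. Hence
\begin{align}
\label{eq:C1}
C(x,x')\leq k\bigl(1+\|x-x'\|_1/\delta\bigr).
\end{align}

Next take $x=x^t$ and $x'=\bar x^t$. We have $g^t=B^\top\bar\alpha+c$ with $\bar\alpha_i\in\partial\ell_i(z_i')$, so
\begin{align*}
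E_t=\sum_i\bigl(\ell_i(z_i)-\ell_i(z_i')-\bar\alpha_i(z_i-z_i')\bigr).
\end{align*}
All the terms are non-negative. Apart from at most $2k$ indices, every counted $b_i$ is more than $\delta$ away from both $z_i$ and $z_i'$. It then lies strictly between them, and its term equals $|z_i-b_i|>\delta$. Hence
\begin{align}
\label{eq:C2}
C(x^t,\bar x^t)\leq2k+E_t/\delta .
\end{align}

Now follow the iterates. In iteration $t$, we pass from $x^t$ through $\bar x^t$ to $X_t(v^t)$, where the first bound is built. By \eqref{eq:C2} and \eqref{eq:C1}, this contributes at most $3k+kd_t/r+E_t/\delta$. Each bound is followed by a move of length at most $\delta$, either to the next bound or to $x^{t+1}$. Each such move contributes at most $2k$.
\end{proof}

It remains to solve the small problems.

\begin{lemma}
\label{lem:small}
The following can be done with failure probability $p$.
\begin{enumerate}
\item[(a)] Given $I$, $\alpha$ and $B^\top\alpha$, minimize \eqref{eq:small} to within $\tau/2$ in $\tO(nk+k^{5/2})$ operations.
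\item[(b)] Carry out Step~3 of Algorithm~2 in $\tO(m|W_t|+|W_t|^{5/2})$ operations.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

\begin{theorem}
\label{thm:det}
Consider \eqref{eq:F} with piecewise linear losses and any $c$ with $\|c\|_\infty\leq m$. Under (B3), with probability at least $1-3p$, Algorithm~1 returns $x^T$ with $F(x^T)\leq F^*+\epsilon$, using one product $A^\top\alpha$ and
\begin{align*}
\tO\bigl(\delta^{-2/3}\bigl((m+n)k+k^{5/2}\bigr)\bigr)
\end{align*}
further operations.
\end{theorem}
\begin{proof}
Since $d_t\leq2$, at most $20JT/r$ bounds are built up to the first failure of a subroutine. We run each sampling step and each minimization with failure probability $pr/(20JT)$. Together with the pilot, the total failure probability is at most $3p$.

Suppose that nothing fails. Lemma~\ref{lem:outer} gives the accuracy. Apart from the changes of slope, each bound and its minimization cost $\tO(m\delta^{-2}+nk+k^{5/2})$, and \eqref{eq:Q} bounds their number. Each change of slope costs $O(n)$. By Lemmas~\ref{lem:outer} and~\ref{lem:changes} and \eqref{eq:Q}, there are $\tO(\delta^{-2/3}k+m^{5/9}/\delta)$ changes. The pilot costs $O(nm^{8/9})$. Since $m\leq\delta^{-3}$, both $m^{5/9}/\delta$ and $m^{8/9}$ are at most $\delta^{-8/3}\leq\delta^{-2/3}k$.
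\end{proof}

\subsection{Validity of assumption (B3)}
\label{sec:validity}

\begin{lemma}
\label{lem:crowding}
Assume (B1) and (B2), and let $\delta=(m\varrho)^{-1/3}$. With probability at least $1-p$, assumption (B3) holds with $k=\tO((m\varrho)^{2/3})$.
\end{lemma}
\begin{proof}
Put $q=\lceil2\delta^{-2}\ln(4m)\rceil$. Lemma~\ref{lem:sampling} gives a set of at most $N^q$ feasible points that does not depend on the data. For every feasible $w$, this set contains a point $w'$ with $\|A(w-w')\|_\infty\leq\delta$.

For a fixed $w'$, the count $Y=\#\{i:|a_i^\top w'-b_i|\leq4\delta\}$ is a sum of independent indicators, with $\EE Y\leq4m\varrho\delta$. Hence $\EE e^Y\leq e^{(e-1)\EE Y}\leq e^{8m\varrho\delta}$. By Markov's inequality and a union bound, with probability at least $1-p$,
\begin{equation*}
K(3\delta)\leq8m\varrho\delta+q\ln N+\ln(1/p)=\tO((m\varrho)^{2/3}).\qedhere
\end{equation*}
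\end{proof}

Theorem~\ref{thm:det} and Lemma~\ref{lem:crowding} give the accuracy and the cost in Theorem~\ref{thm:main}. Appendix~\ref{app:sparse} completes the proof by making the output sparse.

We make three remarks. First, (B2) does not make the problem well conditioned. In quantile regression, any number of columns may be arbitrarily close to each other. Then the restricted eigenvalues are arbitrarily small, and $f$ can be arbitrarily flat.

Second, the exponent $2/3$ in Lemma~\ref{lem:crowding} is sharp. Let $A$ be a Hadamard matrix, let $\varrho\leq\sqrt m$, and let the $b_i$ be uniform on $[-1/\varrho,1/\varrho]$. Every $z$ with $\|z\|_2\leq1$ equals $Aw$ for the feasible point $w=A^\top z/m$. The $l$ smallest values $|b_i|$ have Euclidean norm of order $l^{3/2}/(m\varrho)$. Hence order $(m\varrho)^{2/3}$ samples can be put exactly on their kinks.

Third, without (B2), any linear system can be rescaled into a median regression problem with $\Lambda=R=1$. Dropping the assumption would therefore give a nearly linear time algorithm for all dense linear systems.

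\subsection{Smooth losses}
\label{sec:smooth}

The random constants play the role that the noise played in Lemma~\ref{lem:crowding}. Let $\mathcal A$ be the set of $\alpha\in[-1,1]^m$ with $\|\alpha-\nabla f_\ell(Bx)\|_1\leq U$ for some average $x$ of $q_0$ vertices of $\Delta$. This set does not depend on the $\lambda_j$.

\begin{lemma}
\label{lem:columns}
In the setting of Theorem~\ref{thm:smooth}, the following holds with probability at least $1-2p$. All $\lambda_j$ lie in $[\lambda,\lambda+\nu\ln(n/p)]$, and for every $\alpha\in\mathcal A$, only $\tO(k)$ indices satisfy $s_j(\alpha)\leq\min_ls_l(\alpha)+6\nu$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:columns}.
\end{proof}

Thus the working sets of Algorithm~2 are small. Each of them describes $H$ exactly within distance $\nu$ of the current point, which gives linear convergence. The full proof of Theorem~\ref{thm:smooth} is in Appendix~\ref{app:smooth}.

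\section{Previous studies}
\label{sec:previous}

We first discuss competing guarantees, which are summarized in Table~\ref{tab:comparison}, and then the techniques that we borrow.

\begin{table}[ht]
\centering
\caption{Guarantees for a dense $m\times m$ design with bounded $\varrho$. Here $\omega$ is the exponent of matrix multiplication.}
\label{tab:comparison}
\smallskip
{\small
\begin{tabular}{|l|l|l|}
\hline
Method & Cost & Requirement\\
\hline
Mirror descent & polynomial in $1/\epsilon$ & none\\
Projected gradient, Hessian sketch & $\tO(1)$ iterations & restricted eigenvalues\\
DAL & $\tO(1)$ inner problems of size $m$ & smooth loss\\
Interior point & $\tO(m^{5/2})$, or at least $m^\omega$ & none\\
\hline
Theorem~\ref{thm:main} & one product $+\ \tO(m^{17/9})$ & piecewise linear loss, (B2)\\
Theorem~\ref{thm:smooth} & one product $+\ \tO(m^{17/9})$ & smooth loss, random $\lambda_j$\\
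\hline
\end{tabular}}
\end{table}

\subsection{High-precision solvers}

The analyses of DAL by \citet{TSS11} and of its semismooth Newton version by \citet{LST18} give rates of convergence, but no bound on the total work that is free of the conditioning. The fast rates of \citet{ANW12} and the Lasso guarantees of \citet{PW16} rely on restricted eigenvalues. Interior point methods need no such condition. They take $\tO(mn+\min\{m,n\}^{5/2})$ time \citep{vdB21}, or at least $(m+n)^\omega$ time with the approach of \citet{CLS21}. The first bound is already nearly linear when $n\geq m^{3/2}$. In that range our gain on dense matrices is the removal of all logarithms, including those of $1/\epsilon$, from the leading term. For $n\approx m$ the gain is polynomial.

The closest idea is the preprocessing of \citet{PK97} for quantile regression. They fix the residual signs of all but about $m^{2/3}$ samples and solve a smaller linear program. Their argument uses a confidence band around a pilot estimate, and it concerns low-dimensional, regular designs. In our setting a good pilot need not give a narrow band, so the set of free samples has to move. Moving working sets are used by \citet{Cla95} in low dimension, by \citet{DMW22} for the $\ell_1$-regularized support vector machine, and by \citet{JG15}, whose dual steps resemble those of Algorithm~2. We know of no earlier high-precision bound for these problems that is linear in the input size, for $n\approx m$ and without a conditioning assumption.

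\subsection{Proximal and sampling techniques}

Minimizing an exact local model is the boxstep method of \citet{MHB75}. The rate $\delta^{-2/3}$ for accelerating it is due to \citet{CJJ20}, and \citet{CJJS24} developed it in the $\ell_1$ geometry. We obtain it through the iteration of \citet{DN20}. Lemma~\ref{lem:sampling} is Maurey's argument \citep{Pis81}, which \citet{SFBL98} applied to margins. The reduction of separable convex problems to linear programs follows the idea of \citet{HS90}. Appendix~\ref{app:sparse} is a continuous form of the isolation argument of \citet{MVV87}. Random regularization constants appear in the randomized Lasso of \citet{MB10}, and exponentially perturbed constraints appear in \citet{KS06}.

Our contribution is to combine these tools with the uniform counts in Lemmas~\ref{lem:crowding} and~\ref{lem:columns}, which make the local models small for every design, and with Lemma~\ref{lem:changes}, which removes all but one pass over the data.

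\section{Conclusion}
\label{sec:conclusion}

We have shown that high precision and poor conditioning add only lower order terms to the cost of $\ell_1$-regularized estimation, once ties are broken at random. For the quantile and hinge losses, the randomness in the data is enough.

The results have limits. The cost is linear only while $\varrho$ is at most a small power of $m$. Theorem~\ref{thm:smooth} concerns the estimator with randomized constants, and not the one with equal constants. The algorithms call a theoretical interior point solver and carry large logarithmic factors, and we make no claim about their practical speed. It remains open whether linear time is possible up to $\varrho\approx\sqrt m$, and whether the results extend to the group lasso and the trace norm.

\appendix

\section{Preliminaries}

\begin{lemma}[Sampling]
\label{lem:sampling}
Let $M\in[-1,1]^{d\times d'}$ and $\|w\|_1\leq1$. Let $w'$ be the average of $q$ independent vectors, each equal to $\operatorname{sign}(w_j)e_j$ with probability $|w_j|$ and to zero with the remaining probability. Then
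\begin{align*}
\Pr(\|Mw'-Mw\|_\infty>\delta)\leq2de^{-q\delta^2/2}.
\end{align*}
Computing $Mw'$ costs $\tO(d'+dq)$, and $w'$ lies in a fixed set of at most $(2d'+1)^q$ points.
\end{lemma}
\begin{proof}
Apply Hoeffding's inequality to each coordinate.
\end{proof}

\begin{lemma}[Pilot; cf.\ \citealp{NJLS09}]
\label{lem:pilot}
If the $\ell_i$ are convex and $1$-Lipschitz and $\|c\|_\infty\leq m$, then $O(nm^{8/9})$ operations give $x\in\Delta$ with $F(x)\leq F^*+\epsilon_0$, with probability at least $1-p$.
\end{lemma}
\begin{proof}
Run $S=\lceil m^{8/9}\rceil$ steps of exponential weights on $\Delta$. At the iterate $x$, use the unbiased subgradient $m\ell_i'((Bx)_i)B^\top e_i+c$, where $i$ is uniformly random. Its entries are at most $2m$ in absolute value, so the regret is at most $2m\sqrt{2S\ln N}$. Replacing the sampled subgradients by their means changes the regret against a minimizer by a martingale with increments at most $4m$. By Azuma's inequality, this is at most $4m\sqrt{2S\ln(1/p)}$ with probability at least $1-p$. The average iterate therefore has error at most $9m\sqrt{\ln(N/p)/S}\leq\epsilon_0$.
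\end{proof}

\begin{lemma}[Interpolation]
\label{lem:interp}
Let $\psi$ be convex and $\Omega$-Lipschitz on a closed interval of length at most $2$, and let $u$ be a point of the interval. Let $\hat\psi$ be a piecewise linear interpolant of $\psi$ whose knots include the endpoints, $u$, and all points $u\pm2^{1-l}$, $0\leq l\leq L$, that lie in the interval. Then $\hat\psi\geq\psi$, and for every $u'$ in the interval,
\begin{align*}
\hat\psi\Bigl(\frac{u+u'}2\Bigr)\leq\frac{\psi(u)+\psi(u')}2+\Omega2^{1-L}.
\end{align*}
\end{lemma}
\begin{proof}
The function $\hat\psi$ is convex and $\Omega$-Lipschitz, and it lies above $\psi$. If $|u'-u|<2^{1-L}$, the claim follows from the Lipschitz property. Otherwise there is a knot between the midpoint and $u'$. At this knot and at $u$, the function $\hat\psi$ equals $\psi$, so it lies below the chord of $\psi$ from $u$ to $u'$. By convexity, the same holds at the midpoint.
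\end{proof}

\begin{theorem}[{\citealp[Theorems~1.1 and~1.2]{vdB21}}]
\label{thm:vdb}
Let $M\in\RR^{d'\times d}$ with $d'\geq d$, let $Z\geq1$ bound the absolute values of the input numbers, and let $\mu>0$. Each of the following can be done with high probability in $\tO((dd'+d^{5/2})\log(Z/\mu))$ operations.
\begin{enumerate}
\item[(a)] Given a feasible program $\min\{g^\top s:M^\top s=h,\ s\in[0,1]^{d'}\}$, find $s\in[0,1]^{d'}$ with $\|M^\top s-h\|_\infty\leq\mu$ whose cost exceeds the minimum by at most $\mu$.
\item[(b)] Minimize $\|Mx+h\|_1$ over $x\in\RR^d$ to within $\mu$.
\end{enumerate}
\end{theorem}
Repeating the algorithm and keeping the best valid output reduces the failure probability to any $p$, at the cost of a factor $O(\log(1/p))$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:small}}
\label{app:small}

\emph{Part (a).} In $O(nk)$ operations we compute $(Bx^t)_i$ for $i\in I$, and we subtract these rows from $B^\top\alpha$. Up to a constant, the objective \eqref{eq:small} is then the explicit function $\Phi(u)=\Phi_0(u)+\sum_j\psi_j(u_j)$. Here $\Phi_0=\eta_{t+1}F_x\circ X_t$, and $\psi_j$ is the $j$th term of $V(\cdot,v^t)$. Each $\psi_j$ is convex and $\Omega$-Lipschitz on $[0,1]$, and $\Phi$ is $\Gamma$-Lipschitz on $[0,1]^N$.

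Start from $u=v^t$. Given the current $u\in\Delta_D$, replace each $\psi_j$ by its interpolant around $u_j$, with $v_j^t$ as an extra knot. Call the resulting objective $\hat\Phi$. Evaluating it at the midpoint of $u$ and a minimizer of $\Phi$, we obtain from Lemma~\ref{lem:interp}
\begin{align}
\label{eq:half}
\min_{\Delta_D}\hat\Phi\leq\tfrac12\Phi(u)+\tfrac12\min_{\Delta_D}\Phi+N\Omega2^{1-L}.
\end{align}

We write the left-hand side as a linear program in a point $u'$. Let $h_{jl}$ be the length of the $l$th piece of $\hat\psi_j$, with a negative sign if the piece is to the left of $v_j^t$. Put $u'_j=v_j^t+\sum_lh_{jl}s_{jl}$ with $s_{jl}\in[0,1]$, and let the cost of $s_{jl}$ be $h_{jl}$ times the slope of its piece. Then $u_j'\in[0,1]$. By convexity, the total cost is at least $\hat\psi_j(u_j')-\hat\psi_j(v_j^t)$, with equality when the pieces are filled outward from $v_j^t$ on one side. The constraints are
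\begin{align*}
\sum_{j,l}h_{jl}s_{jl}=0,\qquad
\sum_{j,l}|h_{jl}|s_{jl}+Ds_0=D,\qquad
(BX_t(u'))_i-b_i=3(s_i^+-s_i^-)\quad(i\in I),
\end{align*}
with $s_0,s_i^\pm\in[0,1]$. The factor $3$ suffices because $|b_i|\leq1+2\delta\leq2$ for $i\in I$. Sample $i$ has cost $3\eta_{t+1}(\beta_is_i^++(1-\beta_i)s_i^-)$, and the rest of $\Phi_0$ is affine. The program has $|I|+2$ equations and $O(NL+k)$ variables.

Apply Theorem~\ref{thm:vdb}(a) with $\mu<1$. The resulting $u'$ satisfies $\Phi(u')\leq\min_{\Delta_D}\hat\Phi+(1+m\eta_T)\mu$. Divide $u'$ by the sum of its elements, and then move it toward $v^t$ until it lies in $\Delta_D$. This moves it by at most $3\mu$, and gives a new feasible point with value at most $\min_{\Delta_D}\hat\Phi+4\Gamma\mu$.

Choose $L$ and $\mu$ so that $N\Omega2^{1-L}+4\Gamma\mu\leq\tau/8$. By \eqref{eq:half}, one round turns an error $e$ into at most $e/2+\tau/8$. The initial error is at most $2\Gamma$, so $\lceil\log_2(8\Gamma/\tau)\rceil$ rounds suffice. The quantities $L$, $\log(1/\mu)$ and $\log Z$ are all $\tO(1)$.

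\medskip
\emph{Part (b).} Let $\Delta'$ be the simplex on $W_t$. Given the current $x\in\Delta'$, interpolate each $\ell_i$ on $[-1,1]$ around $(Bx)_i$. As in \eqref{eq:half}, minimizing the interpolated objective halves the error, up to an additive $m2^{1-L}$. It suffices to express this minimization in the form of Theorem~\ref{thm:vdb}(b), and to repeat it $\tO(1)$ times.

Each interpolant is an affine function plus a non-negative combination of $O(L)$ terms of the form $|z-e|$. On $\Delta'$, a linear function $\ip gx$ equals $\sum_j(g_j+\|g\|_\infty)|x_j|-\|g\|_\infty$. Hence, up to a constant, the interpolated objective agrees on $\Delta'$ with a function $\|Mx+h\|_1$ that has $O(mL+|W_t|)$ rows. This function has a Lipschitz constant $\Gamma'=O(m)$ in the $\ell_1$-norm.

We add $\Gamma'\pi(x)$, where $\pi(x)=\|x\|_1-1+2|1-\sum_jx_j|$. This adds $|W_t|+1$ rows and vanishes on $\Delta'$. For any $x$, let $S_+$ and $S_-$ be the $\ell_1$-norms of its positive and negative parts. Normalizing the positive part, or taking any vertex if $S_+=0$, gives a point of $\Delta'$ at distance at most
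\begin{align*}
S_-+|S_+-1|\leq2S_-+|S_+-S_--1|\leq\pi(x).
\end{align*}
Thus an approximate unconstrained minimizer can be moved into $\Delta'$ without increasing the penalized objective. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:sparse}

Assume the event of Lemma~\ref{lem:crowding}. Draw the $\tilde\lambda_j$ independently and uniformly from $[\lambda_j,\lambda_j+\epsilon]$, and let $\tilde f$ be the corresponding objective. Put $\chi=\epsilon/(2mn)$ and $\epsilon'=\epsilon p\chi^2/(36n^2)$. Theorem~\ref{thm:det} gives an $\epsilon'$-minimizer $w'$ of $\tilde f$ at the stated cost. We output the vector $w$ obtained by setting to zero all elements with $|w_j'|\leq\chi$.

We claim that, with probability at least $1-p$, the set $\mathcal S$ of $\epsilon'$-minimizers of $\tilde f$ has $\ell_1$-diameter at most $\chi$. Let $\varphi$ be the optimal value of \eqref{eq:problem} as a function of the vector of constants in $\RR^n$. It is concave, and it is non-decreasing and $1$-Lipschitz in each coordinate. For $h=\sqrt{\epsilon'\epsilon p}$, put $\varphi_j(y)=(\varphi(y+he_j)-\varphi(y))/h\in[0,1]$. Every $u\in\mathcal S$ satisfies $\varphi(\tilde\lambda\pm he_j)\leq\varphi(\tilde\lambda)+\epsilon'\pm h|u_j|$, and hence
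\begin{align*}
\varphi_j(\tilde\lambda)-\epsilon'/h\leq|u_j|\leq\varphi_j(\tilde\lambda-he_j)+\epsilon'/h .
\end{align*}
The difference $\varphi_j(\tilde\lambda-he_j)-\varphi_j(\tilde\lambda)$ is non-negative. Its integral over $\tilde\lambda_j$ telescopes to at most $h$, so its mean is at most $h/\epsilon$. By Markov's inequality, with probability at least $1-p$, the lengths of these $n$ intervals sum to at most $2n\epsilon'/h+nh/(\epsilon p)=\chi/2$. Since $\mathcal S$ is convex, $u_j$ ranges over an interval, which is at most twice as long as the range of $|u_j|$. This proves the claim.

Consequently, every minimizer $\tilde w$ of $\tilde f$ satisfies $\supp w\subseteq\supp\tilde w$ and $\|w-\tilde w\|_1\leq(n+1)\chi\leq\epsilon$. Moreover,
\begin{align*}
f(w)\leq\tilde f(w')+mn\chi\leq f^*+\epsilon+\epsilon'+\epsilon/2\leq f^*+2\epsilon .
\end{align*}

Finally, let $\tilde w$ be an extreme point of the set of minimizers. Suppose that it has more than $K(0)+1$ non-zero elements. Then some non-zero vector with support in $\supp\tilde w$ is orthogonal to $\operatorname{sign}(\tilde w)$ and to every $a_i$ with $a_i^\top\tilde w=b_i$. Small moves along this vector are feasible in both directions, and $\tilde f$ is affine along them. This contradicts extremality. Hence $|\supp w|\leq K(0)+1\leq k+1$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. \qed

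\subsection{Proof of Corollary~\ref{cor:lp}}
\label{app:lp}

Apply Lemma~\ref{lem:crowding} and Theorem~\ref{thm:det} with $\beta_i=0$, $c=(\epsilon/3)(g,-g,0)$ and accuracy $\epsilon^2/3$. The loss is the total violation. If $g^*$ is the optimal cost, the output satisfies
\begin{align*}
f_\ell(Aw)+(\epsilon/3)\,g^\top w\leq(\epsilon/3)\,g^*+\epsilon^2/3 .
\end{align*}
This gives both bounds, since $|g^\top w|\leq1$ and $|g^*|\leq1$.

The only full product is computed at the pilot, where the total violation is at most $\epsilon_0+1$. There, $\alpha_i\neq0$ implies that $i\in I$ or that constraint $i$ is violated by more than $\delta$. Thus the product involves at most $k+(\epsilon_0+1)/\delta=\tO((m\varrho)^{8/9})$ rows. \qed

\subsection{Proof of Lemma~\ref{lem:columns}}
\label{app:columns}

With probability at least $1-p$, all $\xi_j$ are at most $\ln(n/p)$. This gives the range of the $\lambda_j$, and $0\leq c\leq m$. Since $s_N=0$, we then have $\min_ls_l(\alpha)\in[-m,0]$ on $\mathcal A$.

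Put $q=\lceil2(U/\nu)^2\ln(4n)\rceil$. Both $q$ and $q_0$ are $\tO(k)$. By Lemma~\ref{lem:sampling} applied to $A^\top$, there is a set $\mathcal N$ of at most $N^{q_0}(2m+1)^q$ vectors that approximates every $A^\top\alpha$, $\alpha\in\mathcal A$, to within $\nu$ in the maximum norm. This set does not depend on $\xi$.

Fix $g\in\pm\mathcal N$, a number $t$ and an integer $l$, and put $Y_j=g_j+\lambda_j$ for $j\leq n$. Consider the event that no $Y_j$ is below $t$, while at least $l$ of them are at most $t+9\nu$. Condition on the set $\{j:Y_j\leq t+9\nu\}$. Since the $\xi_j$ are exponential, the members of this set fall below $t$ independently, each with probability at least $e^{-9}$. The event therefore has probability at most $(1-e^{-9})^l$. Take a union bound over $g$ and over $t\in\nu\mathbb Z\cap[-m-2\nu,0]$. For some $l=\tO(k)$, none of these events occurs, with probability at least $1-p$.

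Now let $\alpha\in\mathcal A$ and $s_{\min}=\min_js_j(\alpha)$, and suppose that $2l+1$ indices satisfy $s_j(\alpha)\leq s_{\min}+6\nu$. At least $l$ of them belong to the same one of the blocks $A$ and $-A$. For the corresponding $g\in\pm\mathcal N$, all $Y_j$ are at least $s_{\min}-\nu$, and $l$ of them are at most $s_{\min}+7\nu$. The grid point $t\in(s_{\min}-2\nu,s_{\min}-\nu]$ then gives one of the excluded events. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}
\label{app:smooth}

Assume the events of Lemmas~\ref{lem:columns} and~\ref{lem:pilot}. Let $x$ be the pilot, and let $x'$ be an average of $q_0$ vertices drawn from it. By smoothness,
\begin{align*}
\EE F(x')\leq F(x)+m\varrho/(2q_0)\leq F^*+3\epsilon_0/2 .
\end{align*}
By Markov's inequality, the best of the averages satisfies $F(x^0)\leq F^*+3\epsilon_0$ with probability at least $1-p$. We run Steps~1 and~3 with failure probability $p/(T'+1)$ each. The total failure probability is then at most $6p$, and we assume that nothing fails.

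\emph{Duality.} The function $H$ in \eqref{eq:dual} is $1/\varrho$-strongly concave in the Euclidean norm. Its maximum is $F^*$, and its maximizer is $\alpha^*=\nabla f_\ell(Bx^*)$ for every minimizer $x^*$ of $F$. Every such $x^*$ is supported on the indices that minimize $s_j(\alpha^*)$. Smoothness and the optimality of $x^*$ give, for all $x\in\Delta$,
\begin{align}
\label{eq:coco}
\|\nabla f_\ell(Bx)-\alpha^*\|_2^2
\leq2\varrho\bigl(f_\ell(Bx)-f_\ell(Bx^*)-\ip{\alpha^*}{B(x-x^*)}\bigr)
\leq2\varrho\bigl(F(x)-F^*\bigr).
\end{align}

\emph{Size of the working sets.} Since $W_t\supseteq\supp x^0$, we have $F(x^{t+1})\leq F^*+4\epsilon_0$. Put $u^t=\nabla f_\ell(Bx^{t+1})$. By \eqref{eq:coco}, the points $\alpha^0$ and $u^t$ are within $\sqrt{8m\varrho\epsilon_0}\leq U/2$ of $\alpha^*$ in the $\ell_1$-norm. So are their convex combinations $\alpha^t$. Therefore
\begin{align*}
\|\alpha^t-\alpha^0\|_1\leq U,\qquad\|\alpha^{t+1}-\alpha^t\|_1\leq\nu .
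\end{align*}
The first inequality justifies the sample size in Step~1, by Lemma~\ref{lem:sampling}. It also shows that $\alpha^t\in\mathcal A$. Every index of $W_t$ outside $\supp x^0$ has $s_j(\alpha^t)$ within $6\nu$ of the minimum, so $|W_t|=\tO(k)$ by Lemma~\ref{lem:columns}.

\emph{Convergence.} Conversely, $W_t$ contains every index with $s_j(\alpha^t)$ within $2\nu$ of the minimum. Hence
\begin{align}
\label{eq:contain}
\|\alpha-\alpha^t\|_1\leq\nu\quad\Longrightarrow\quad W_t\text{ contains every index that minimizes }s_j(\alpha).
\end{align}
Let $H_t$ be defined like $H$, with the minimum taken over $W_t$. By \eqref{eq:contain}, $H_t=H$ at $\alpha^t$ and at $\alpha^{t+1}$. Fenchel's equality gives $H_t(u^t)=F(x^{t+1})-G_t$, where
\begin{align*}
G_t=\ip{s(u^t)}{x^{t+1}}-\min_{j\in W_t}s_j(u^t)\in[0,4m].
\end{align*}
Note that $s(u^t)=\nabla F(x^{t+1})$. Moving $x^{t+1}$ a fraction $G_t/(4m\varrho)$ of the way to the minimizing vertex decreases $F$ by at least $G_t^2/(8m\varrho)$. The accuracy of Step~3 therefore forces $G_t\leq G$. By the concavity of $H_t$,
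\begin{align*}
H(\alpha^{t+1})\geq(1-\nu/U)H(\alpha^t)+(\nu/U)(F^*-G).
\end{align*}
Fenchel's equality at $x^0$ similarly gives $F^*-H(\alpha^0)\leq4m$. Hence $F^*-H(\alpha^{T'})\leq2G$, and strong concavity yields $\|\alpha^{T'}-\alpha^*\|_1^2\leq4m\varrho G=\nu^2$. By \eqref{eq:contain}, $W_{T'}$ contains the support of every minimizer of $F$. Splitting a minimizer of $f$ into its positive and negative parts gives a minimizer of $F$, so the claim on supports follows. It also follows that $F(x^{T'+1})\leq F^*+\epsilon$.

\emph{Cost.} We have $(U/\nu)^2=\tO(k)$, so there are $\tO(\sqrt k)$ iterations. Each costs $\tO((m+n)k+k^{5/2})$ by Lemmas~\ref{lem:sampling} and~\ref{lem:small}(b). Computing $x^0$ and $\alpha^0$ costs $\tO(nm^{8/9}+mk)$, and the only full product is $B^\top\alpha^0$. \qed

\end{document}
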